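\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{question}{Question}
\newcommand{\Edim}{\mathsf{Edim}}
\newcommand{\Sdim}{\mathsf{Sdim}}
\newcommand{\Tdim}{\mathsf{Tdim}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\bi}{\mathbf{i}}

\title{The Eluder Dimension Below the Ramsey Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an exponentially stronger bound on the eluder dimension of a binary-valued function class in terms of its star number and threshold dimension. When both quantities are at most $k$, Li, Kamath, Foster and Srebro showed that the eluder dimension is at most $4^k$. Their proof reduces the problem to diagonal Ramsey numbers, and the latest estimate for those gives $O(3.4451^k)$. We prove the bound $2^{k+o(k)}$, together with an asymmetric version. We also observe that any base smaller than $\sqrt2$ would give an exponential improvement for bipartite Ramsey numbers.
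\end{abstract}

\section{Introduction}

Russo and Van Roy \cite{RV} defined the \textbf{eluder dimension} to measure how long exploration can last in a bandit problem with function approximation. For binary-valued classes, Li, Kamath, Foster and Srebro \cite{LKFS} tied it to the \textbf{star number} of active learning \cite{HY} and the \textbf{threshold dimension} of online and private learning \cite{ALMM}. If $k$ is the larger of these two quantities, their theorem reads
\begin{equation}\label{eq:old}
k\;\le\;\Edim_{f^\star}(\calF)\;\le\;4^k .
\end{equation}

The upper bound is proved by treating each pair $(x_i,f_i)$ of an eluder sequence as a vertex of a two-colored complete graph. A monochromatic clique is then a star or a threshold, so the eluder dimension is less than the Ramsey number $R(k+1,k+1)$. Every coloring arises from some eluder sequence. Hence no argument that only selects a subsequence of the pairs can beat the Ramsey number. However, a star or a threshold is free to match the point $x_i$ with a function $f_j$ for $j\ne i$.

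\begin{question}\label{q:main}
Does choosing points and functions separately give a bound exponentially better than the known bounds on Ramsey numbers?
\end{question}

We show that it does.

\subsection{Main contributions}

Section~\ref{sec:defs} restates the three dimensions in terms of matrices. Section~\ref{sec:results} presents the following results.
\begin{enumerate}
\item Our main result (Theorem~\ref{thm:main}) replaces the upper bound in \eqref{eq:old} by
\[
\Edim_{f^\star}(\calF)\le 2^{\,k+O((k\log k)^{2/3})}.
\]
More generally, let $s$ be the star number and $t$ the threshold dimension, and fix $p\in(0,1)$. The classical Ramsey argument bounds the eluder dimension by the \emph{product} of $(1-p)^{-s}$ and $p^{-t}$. We bound it by their \emph{maximum}, up to a factor $2^{o(k)}$.
\item We compare the problem with bipartite Ramsey numbers (Proposition~\ref{prop:lower}). The optimal base lies in $[2^{1/4},2]$, and showing that it is less than $\sqrt2$ would improve the exponent in the bipartite Ramsey problem. We do not determine the optimal base.
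\end{enumerate}

\subsection{Related work}

\paragraph{Bounds on the combinatorial eluder dimension.}
The closest work is \cite{LKFS}. Besides \eqref{eq:old}, it uses a random construction to show that exponential dependence on $k$ is necessary. Hanneke \cite{Han} identifies the star number and the eluder dimension with the VC dimension and the threshold dimension of the family of version spaces, and relates them to the cardinality of the class. The qualitative content of \eqref{eq:old} also appears in work of Fabia\'nski, Pilipczuk, Siebertz and Toru\'nczyk \cite[Lemma~2]{FPST}, again with a Ramsey proof. There, after complementation, eluder sequences, stars and thresholds are called semi-ladders, co-matchings and ladders.

\paragraph{Ramsey numbers.}
The base $4$ comes from Erd\H{o}s and Szekeres \cite{ES}, and Campos, Griffiths, Morris and Sahasrabudhe \cite{CGMS} were the first to lower it. Later improvements include $3.7993$ \cite{GNNW}, $3.69507$ \cite{LW}, and $3.4451$ in a computer-assisted preprint of Chen, Fan and Wang \cite{CFW}. With the reduction of \cite{LKFS}, the last result gives $\Edim_{f^\star}(\calF)=O(3.4451^k)$. To our knowledge this was the best available bound in terms of $k$. Our proof uses none of these improvements, and it gives no new bound on $R(k,k)$.

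\paragraph{Techniques.}
Our preprocessing step (Lemma~\ref{lem:rich}) is a one-sided, quantitative version of the richness lemma of Kwan and Sudakov \cite[Lemma~4]{KS}, which builds on work of Bukh and Sudakov \cite{BS}. Counting tuples of rows by convexity goes back to K\H{o}v\'ari, S\'os and Tur\'an \cite{KST}. Extracting a star from an inclusion-minimal set is a standard device; Hanneke and Yang \cite{HY} use it for sets of points. The harmonic step lengths in Lemma~\ref{lem:trace} are familiar from Kleinberg's small-world model \cite{Kle}.

\section{Eluder matrices, stars and thresholds}\label{sec:defs}

We write $\log$ for the base-$2$ logarithm, $[n]=\{1,\dots,n\}$, and $(y,i]=\{y+1,\dots,i\}$. The following is the definition of \cite{LKFS} in matrix form.

\begin{definition}\label{def:dims}
Let $\calF\subseteq(\calX\to\{1,-1\})$ and $f^\star\in\calF$. To a sequence $(x_1,f_1),\dots,(x_m,f_m)$ in $\calX\times\calF$ associate the matrix $A(i,j)=\mathbf 1\{f_j(x_i)\ne f^\star(x_i)\}$. Each quantity below is the supremum of the lengths of sequences whose matrix has the stated form.
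\begin{itemize}
\item The \textbf{eluder dimension} $\Edim_{f^\star}(\calF)$: $A(i,i)=1$ for all $i$, and $A(i,j)=0$ for $i<j$.
\item The \textbf{star number} $\Sdim_{f^\star}(\calF)$: $A(i,j)=\mathbf 1\{i=j\}$.
\item The \textbf{threshold dimension} $\Tdim_{f^\star}(\calF)$: $A(i,j)=\mathbf 1\{i\ge j\}$.
\end{itemize}
Dropping the subscript denotes the supremum over $f^\star\in\calF$.
\end{definition}

\begin{definition}
An \textbf{eluder matrix} is a square lower triangular $0/1$ matrix $A$ with ones on the diagonal. Row--column pairs $(i_1,j_1),\dots,(i_r,j_r)$ form a \textbf{star} of size $r$ if $A(i_a,j_b)=\mathbf 1\{a=b\}$ for all $a,b$, and a \textbf{threshold} of size $r$ if $A(i_a,j_b)=\mathbf 1\{a\ge b\}$ for all $a,b$. We call $A$ \textbf{$(s,t)$-free} if it has no star of size $s+1$ and no threshold of size $t+1$. A set $I$ of indices is \textbf{independent} if $A(i,j)=0$ for all distinct $i,j\in I$.
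\end{definition}

If $\Sdim_{f^\star}(\calF)\le s$ and $\Tdim_{f^\star}(\calF)\le t$, then the matrix of every eluder sequence is $(s,t)$-free. Principal submatrices of an $(s,t)$-free eluder matrix are again $(s,t)$-free eluder matrices. An independent set gives a star, so it has at most $s$ elements. We will use the Ramsey argument of \cite{LKFS} as a rough first estimate.

\begin{proposition}[cf.\ \cite{ES,LKFS}]\label{prop:es}
Let $A$ be an $(s,t)$-free eluder matrix of order $m$. Then
\begin{enumerate}
\item[(i)] $m<\binom{s+t}{s}\le 4^{\max\{s,t\}}$;
\item[(ii)] for each integer $r\ge1$, every set of at least $(t+1)^r$ indices contains an independent set of size $r$.
\end{enumerate}
\end{proposition}

\begin{proof}
Give each pair $j<i$ the color $A(i,j)$. A clique of color $0$ is an independent set, and a clique of color $1$ gives a threshold. The theorem of \cite{ES} says that any two-coloring of the complete graph on $\binom{a+b}{a}$ vertices has a clique of size $a+1$ in the first color or of size $b+1$ in the second. This gives (i). It also gives (ii), since $\binom{r+t}{r}=\prod_{a=1}^r(1+t/a)\le(t+1)^r$.
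\end{proof}

\section{Eluder dimension versus star number and threshold dimension}\label{sec:results}

\subsection{A sharper equivalence}

For every $p\in(0,1)$ we have $\binom{s+t}{s}\le(1-p)^{-s}p^{-t}$. Our main theorem shows that, up to a subexponential factor, only the larger of the two factors is needed.

\begin{theorem}\label{thm:main}
Let $\calF\subseteq(\calX\to\{1,-1\})$ and $f^\star\in\calF$. Let $s,t$ be positive integers with $\Sdim_{f^\star}(\calF)\le s$ and $\Tdim_{f^\star}(\calF)\le t$, and put $k=\max\{s,t,2\}$. For every $p\in(0,1)$, with $\lambda=\log\frac1{p(1-p)}$,
\[
\Edim_{f^\star}(\calF)\;\le\;\max\bigl\{(1-p)^{-s},\,p^{-t}\bigr\}\cdot 2^{\,8\lambda(k\log k)^{2/3}}.
\]
In particular, taking $p=1/2$,
\[
\Edim_{f^\star}(\calF)\;\le\;2^{\,k+16(k\log k)^{2/3}}.
\]
\end{theorem}

Taking the supremum over $f^\star$ gives the same bounds for $\Edim(\calF)$ in terms of $\Sdim(\calF)$ and $\Tdim(\calF)$. The gain is asymptotic. Proposition~\ref{prop:es}(i) remains better for small $k$, and when one of $s,t$ is held fixed.

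Appendix~\ref{app:main} contains the proof. It rests on two ways of describing $L$ rows at once using few columns.
\begin{itemize}
\item \textbf{Stars.} Fix a large set of columns, and consider the later rows that vanish on at least a $1-p$ fraction of it. Many $L$-tuples of these rows have a fraction of about $(1-p)^L$ or more of common zeros. Such a tuple is nearly determined by a minimal cover chosen among its common zeros. A minimal cover is a star, so it has at most $s$ columns. This shows that there are at most about $(1-p)^{-s}$ such rows.
\item \textbf{Thresholds.} If the order $n$ of the matrix is much larger than this, we can choose about $n^L$ sets of $L$ rows, each having a fraction of about $p^L$ or more of common ones. We define a single random walk that builds a threshold, and so makes at most $t$ steps. It visits all rows of any one of these sets with probability at least about $p^{Lt}$. Hence $n$ is at most about $p^{-t}$.
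\end{itemize}
Both counts lose a factor polynomial in $k$ for each column used. Taking $L$-th roots reduces the total loss to $2^{O(k\log k/L)}$, which is why we work with many rows at once.

\subsection{Comparisons with bipartite Ramsey numbers}

Let $E(k)$ be the largest value of $\Edim_{f^\star}(\calF)$ subject to $\max\{\Sdim_{f^\star}(\calF),\Tdim_{f^\star}(\calF)\}\le k$. Let $b(r)$ be the bipartite Ramsey number: the least $n$ such that every $n\times n$ matrix of zeros and ones has a constant $r\times r$ submatrix. The next statement is a variant of the random construction in \cite{LKFS}; it is proved in Appendix~\ref{app:lower}.

\begin{proposition}\label{prop:lower}
For every $r\ge2$, we have $E(2r-1)\ge b(r)-1\ge\lfloor 2^{r/2}\rfloor$.
\end{proposition}

\subsection{Below base two?}

Theorem~\ref{thm:main} and Proposition~\ref{prop:lower} together give
\[
2^{k/4-O(1)}\le E(k)\le 2^{k+o(k)}.
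\]
The best upper bound on $b(r)$ that we know of is $O(2^r)$, due to Mubayi \cite{Mub}. It has the same exponential rate as the bound from \cite{KST}. By Proposition~\ref{prop:lower}, an estimate $E(k)\le c^{k+o(k)}$ with $c<\sqrt2$ would improve that rate. We leave open whether $E(k)\le2^{k/2+o(k)}$.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Put $q=1-p$, $\kappa=(k\log k)^{1/3}$ and $\Phi=\max\{s\log(1/q),\,t\log(1/p)\}$. Note that $\lambda=\log(1/(pq))\ge2$. It suffices to show that the order $m$ of any $(s,t)$-free eluder matrix satisfies
\begin{equation}\label{eq:goal}
\log m\le\Phi+8\lambda\kappa^2 .
\end{equation}
If $k\le512$, then Proposition~\ref{prop:es}(i) gives $\log m\le2k\le16k^{2/3}\le8\lambda\kappa^2$. Assume from now on that $k>512$, so that $\kappa>16$. Fix the parameters
\[
L=\lceil\kappa\rceil,\qquad r=\lceil k/\kappa\rceil,\qquad D=(t+1)^r,\qquad \delta=\frac{(pq)^L}{4},\qquad \theta=\frac{p^L}{k^4}.
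\]
They satisfy $\kappa\le L\le\min\{2\kappa,k\}$ and $k/\kappa\le r\le2k/\kappa$. We state four lemmas, deduce \eqref{eq:goal}, and then prove the lemmas.

A row $i$ is \emph{faint} on a nonempty set $Z$ of columns if $i>\max Z$ and row $i$ has at most $|Z|/(2k)$ ones in $Z$. An eluder matrix of order $n$ is \emph{rich} if, for every set $Z$ of at least $\delta n$ columns, fewer than $D$ rows are faint on $Z$.

\begin{lemma}\label{lem:rich}
Every $(s,t)$-free eluder matrix of order $m$ has a rich principal submatrix of order $n\ge m(\delta/2)^{s/r}$.
\end{lemma}

Let $A$ be such a submatrix, with its indices relabeled as $[n]$ in increasing order. By Proposition~\ref{prop:es}(i), $n\le4^k$. The other three lemmas concern this matrix.

\begin{lemma}\label{lem:star}
Let $C\subseteq[n]$ with $|C|\ge p^Ln/2$. The number of rows $i>\max C$ having at most $p|C|$ ones in $C$ is at most
\[
M:=2\,q^{-s-1}D\,k^{4s/L}.
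\]
\end{lemma}

For a set $I$ of rows, let $\Gamma(I)=\{j\in[n]:A(i,j)=1\text{ for all }i\in I\}$, so that $\Gamma(\emptyset)=[n]$. Let $I_{>y}=\{i\in I:i>y\}$. Call $I$ \emph{traceable} if, for every integer $y\ge0$ with $I_{>y}\neq\emptyset$,
\begin{equation}\label{eq:trace}
\bigl|\Gamma(I_{>y})\cap(y,i]\bigr|\ge\theta(i-y),\qquad\text{where }i=\min I_{>y}.
\end{equation}

\begin{lemma}\label{lem:trace}
There are at most $(k^6p^{-L})^t$ traceable sets.
\end{lemma}

For $U\subseteq[n]$, call $i\in U$ \emph{isolated in $U$} if, for some $y\in\{0,\dots,i-1\}$, row $i$ has fewer than $\theta(i-y)$ ones in $U\cap(y,i]$.

\begin{lemma}\label{lem:isolated}
For every $U\subseteq[n]$, at most $12\theta k^2n$ elements are isolated in $U$.
\end{lemma}

\paragraph{Constructing many traceable sets.}
Put $u=p^Ln/(16L)$. We claim that
\begin{equation}\label{eq:u}
u\le\max\bigl\{M,\;p^{-t}k^{6t/L}\bigr\}.
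\end{equation}
We may suppose that $u>M$, and in particular $u>1$. We choose rows $i_1>i_2>\dots>i_L$ one at a time. Writing $I_a=\{i_1,\dots,i_a\}$, we maintain sets $C_a$ such that
\begin{enumerate}
\item[(a)] $I_a$ is traceable;
\item[(b)] $C_a\subseteq\Gamma(I_a)$, and each element of $C_a$ is smaller than each element of $I_a$;
\item[(c)] $|C_a|\ge p^a\bigl(1-\frac1{2L}\bigr)^an$.
\end{enumerate}
These conditions hold for $I_0=\emptyset$ and $C_0=[n]$.

Given $a<L$, let $Q$ consist of the $\lfloor|C_a|/(2L)\rfloor$ largest elements of $C_a$, and let $C=C_a\setminus Q$. By (c) and Bernoulli's inequality,
\[
|C|\ge p^a\Bigl(1-\frac1{2L}\Bigr)^{a+1}n\ge\frac{p^Ln}{2},
\qquad
|Q|\ge\frac{|C_a|}{2L}-1\ge4u-1 .
\]
Discard from $Q$ the rows with at most $p|C|$ ones in $C$. By Lemma~\ref{lem:star} there are at most $M<u$ of them. Also discard the elements isolated in $\Gamma(I_a)$. By Lemma~\ref{lem:isolated} there are at most $12p^Ln/k^2\le u$ of them, since $192L\le k^2$. At least $2u-1\ge u$ elements remain. Let $i_{a+1}$ be any one of them, and put
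\[
C_{a+1}=\{j\in C:A(i_{a+1},j)=1\}.
\]
Conditions (b) and (c) hold for $a+1$ by construction. To check (a), consider \eqref{eq:trace} for $I_{a+1}$. For $y\ge i_{a+1}$ it is the same condition as for $I_a$. For $y<i_{a+1}$ it asks that row $i_{a+1}$ have at least $\theta(i_{a+1}-y)$ ones in $\Gamma(I_a)\cap(y,i_{a+1}]$. This holds because $i_{a+1}$ belongs to $\Gamma(I_a)$ and is not isolated in it.

The chosen rows are decreasing, so different sequences of choices give different sets $I_L$. There are therefore at least $u^L$ traceable sets. Lemma~\ref{lem:trace} gives $u^L\le(k^6p^{-L})^t$, which proves \eqref{eq:u}.

\paragraph{Collecting the error terms.}
Lemma~\ref{lem:rich}, the definition of $u$, and \eqref{eq:u} give, respectively,
\begin{align*}
\log m&\le\log n+\frac kr(L\lambda+3)\le\log n+2\lambda\kappa^2+3\kappa,\\
\log n&\le\log u+L\lambda+\log(16L)\le\log u+2\lambda\kappa+4+2\kappa,\\
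\log u&\le\Phi+1+\lambda+r\log(t+1)+\frac{6k\log k}{L}\le\Phi+1+\lambda+10\kappa^2 .
\end{align*}
The last line uses $r\log(t+1)\le(2k/\kappa)\cdot2\log k=4\kappa^2$. Since $\lambda\ge2$ and $\kappa>16$, we have $10\kappa^2\le5\lambda\kappa^2$ and $5+\lambda+5\kappa+2\lambda\kappa\le8\lambda\kappa\le\lambda\kappa^2$. Adding the three lines yields \eqref{eq:goal}. \qed

\paragraph{Proof of Lemma~\ref{lem:rich}.}
Start with $V_0=[m]$. Suppose that the principal submatrix on $V_a$ is not rich. Then there is a set $Z\subseteq V_a$ with $|Z|\ge\delta|V_a|$ on which at least $D$ rows of $V_a$ are faint. By Proposition~\ref{prop:es}(ii), these rows contain an independent set $J_a$ of size $r$. In particular $r\le s\le k$. Let $V_{a+1}$ be the set of columns in $Z$ on which every row of $J_a$ vanishes. Then
\[
|V_{a+1}|\ge|Z|\Bigl(1-\frac r{2k}\Bigr)\ge\frac\delta2|V_a|,
\]
and each element of $V_{a+1}$ is smaller than each element of $J_a$.

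If $i\in J_a$ and $j\in J_b$ with $a<b$, then $j\in V_{a+1}$. Thus $j<i$, the entry $(i,j)$ is zero by construction, and the entry $(j,i)$ is zero by triangularity. So $J_0,J_1,\dots$ are disjoint and their union is independent. This union has at most $s$ elements. The process therefore reaches a rich submatrix after at most $s/r$ rounds. \qed

\paragraph{Proof of Lemma~\ref{lem:star}.}
Let $R$ be the set of rows in question, and assume it is nonempty. For a tuple $\bi\in R^L$, with repetitions allowed, let $Z(\bi)$ be the set of columns in $C$ on which all rows of $\bi$ vanish.

\emph{Step 1: many tuples have many common zeros.}
For $j\in C$, let $z_j$ be the fraction of rows of $R$ that vanish in column $j$. The average of $z_j$ over $C$ is at least $q$. By convexity,
\[
\frac1{|R|^L}\sum_{\bi\in R^L}\frac{|Z(\bi)|}{|C|}=\frac1{|C|}\sum_{j\in C}z_j^L\ge q^L .
\]
Let $G=\{\bi\in R^L:|Z(\bi)|\ge q^L|C|/2\}$. Since always $|Z(\bi)|\le|C|$, it follows that
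\begin{equation}\label{eq:G}
|G|\ge q^L|R|^L/2 .
\end{equation}
For $\bi\in G$ we have $|Z(\bi)|\ge(pq)^Ln/4=\delta n$. By richness, the set $P(\bi)$ of rows of $R$ that are faint on $Z(\bi)$ has fewer than $D$ elements.

\emph{Step 2: one small set of columns serves all tuples.}
Say that a set of columns \emph{covers} a row if the row has a one in one of those columns. Draw
\[
K=\bigl\lfloor4kq^{-L}(L+1)\ln n\bigr\rfloor+1
\]
columns independently and uniformly from $C$, and let $W$ be the set of columns drawn. Fix $\bi\in G$ and $x\in R\setminus P(\bi)$. We have $x>\max C\ge\max Z(\bi)$, and $x$ is not faint on $Z(\bi)$. So row $x$ has more than $|Z(\bi)|/(2k)\ge q^L|C|/(4k)$ ones in $Z(\bi)$. The probability that $W\cap Z(\bi)$ fails to cover $x$ is therefore at most
\[
\exp\bigl(-Kq^L/(4k)\bigr)<n^{-(L+1)} .
\]
There are at most $n^{L+1}$ pairs $(\bi,x)$. We may thus fix $W$ with $|W|\le K$ such that, for every $\bi\in G$, the set $W\cap Z(\bi)$ covers every row of $R\setminus P(\bi)$. Since $L\le k$ and $n\le4^k$,
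\[
K+1\le(12k^3+2)q^{-L}\le k^4q^{-L}.
\]

\emph{Step 3: a minimal cover nearly determines the tuple.}
For each $\bi\in G$, choose an inclusion-minimal set $W(\bi)\subseteq W\cap Z(\bi)$ covering every row of $R\setminus P(\bi)$. By minimality, each column of $W(\bi)$ covers a row that no other column of $W(\bi)$ covers. These rows and columns form a star, so $|W(\bi)|\le s$. Hence $W(\bi)$ takes at most $(K+1)^s$ values.

Fix one such value $W'$, and let $R'$ be the set of rows of $R$ not covered by $W'$. If $W(\bi)=W'$, then $R'\subseteq P(\bi)$, so $|R'|<D$. Moreover, every entry of $\bi$ lies in $R'$, because $W'\subseteq Z(\bi)$. Thus at most $D^L$ tuples have $W(\bi)=W'$. Together with \eqref{eq:G}, this gives
\[
q^L|R|^L/2\le|G|\le(k^4q^{-L})^sD^L .
\]
Taking $L$-th roots yields $|R|\le M$. \qed

\paragraph{Proof of Lemma~\ref{lem:trace}.}
Let $H=\sum_{d=1}^n1/d$, and let $\Delta_1,\dots,\Delta_t$ be independent random variables with $\mathbb P[\Delta_a=d]=1/(dH)$ for $d\in[n]$. Start from $y_0=0$, and for $a=1,\dots,t$ define
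\[
j_a=y_{a-1}+\Delta_a,\qquad
y_a=\min\{y\in[n]:A(y,j_1)=\dots=A(y,j_a)=1\}.
\]
If $j_a>n$ or no such row exists, the walk stops without completing step $a$. Let $Y$ be the set of rows $y_a$ from the completed steps.

By triangularity, $j_1\le y_1<j_2\le y_2<\cdots$. Hence $A(y_a,j_b)=0$ for $a<b$, while $A(y_a,j_b)=1$ for $a\ge b$ by definition. So the pairs $(y_a,j_a)$ from the completed steps form a threshold.

Fix a traceable set $I$. Say that the walk is \emph{on course} at time $a$ if it has completed $a$ steps and
\begin{enumerate}
\item[(i)] each element of $I$ that is at most $y_a$ belongs to $\{y_1,\dots,y_a\}$;
\item[(ii)] each row of $I_{>y_a}$ has ones in all the columns $j_1,\dots,j_a$.
\end{enumerate}
We show by downward induction on $a\in\{0,\dots,t\}$ that, conditional on any history that is on course at time $a$, the probability of $I\subseteq Y$ is at least $(\theta/H)^{t-a}$.

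If $I_{>y_a}$ is empty, this probability is $1$ by (i). Otherwise, let
\[
i=\min I_{>y_a},\qquad B=\Gamma(I_{>y_a})\cap(y_a,i].
\]
By \eqref{eq:trace}, $|B|\ge\theta(i-y_a)>0$. For any $j\in B$, the pairs $(y_1,j_1),\dots,(y_a,j_a),(i,j)$ form a threshold, by (ii) and because $j>y_a$. Since there is no threshold of size $t+1$, this case can occur only when $a<t$. Each element of $B$ exceeds $y_a$ by at most $i-y_a$, so the conditional probability that $j_{a+1}\in B$ is at least
\[
\frac{|B|}{(i-y_a)H}\ge\frac\theta H .
\]
When $j_{a+1}\in B$, every row of $I_{>y_a}$ has ones in $j_1,\dots,j_{a+1}$. In particular row $i$ does, so $y_{a+1}$ exists and $y_a<y_{a+1}\le i$. No element of $I$ is skipped, and the walk is on course at time $a+1$. This completes the induction.

The walk is always on course at time $0$. Thus $\mathbb P[I\subseteq Y]\ge(\theta/H)^t$ for every traceable $I$. The law of $Y$ does not depend on $I$, and $Y$ has at most $2^t$ subsets, so
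\[
\sum_{I\text{ traceable}}\mathbb P[I\subseteq Y]\le2^t .
\]
There are therefore at most $(2H/\theta)^t$ traceable sets. Finally, $2H\le2(1+\ln n)\le k^2$ and $1/\theta=k^4p^{-L}$. \qed

\paragraph{Proof of Lemma~\ref{lem:isolated}.}
For each $d\in\{1,2,4,\dots\}$ with $d\le n$, let $U_d$ be the set of $i\in U$ such that row $i$ has fewer than $2\theta d$ ones in $U\cap(i-d,i]$. If $y$ witnesses that $i$ is isolated, then $i\in U_d$ for the $d$ with $d\le i-y<2d$. So it is enough to bound each $|U_d|$.

Partition $[n]$ into $\lceil n/d\rceil\le2n/d$ intervals, each containing at most $d$ integers, and let $Q$ be one of them. Process $U_d\cap Q$ greedily: select the largest remaining index $i$, delete every remaining $j$ with $A(i,j)=1$ (including $i$ itself), and repeat until nothing remains. The indices deleted in one round lie in $U\cap(i-d,i]$, so there are fewer than $2\theta d$ of them. The selected indices form an independent set, so there are at most $s$ rounds. Hence $|U_d\cap Q|\le2\theta ds$, and $|U_d|\le4\theta sn$. There are at most $1+\log n\le3k$ values of $d$, and summing over them gives the bound $12\theta k^2n$. \qed

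\section{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

Let $n=b(r)-1$, and let $B$ be an $n\times n$ matrix of zeros and ones with no constant $r\times r$ submatrix. Let $A$ be the eluder matrix that agrees with $B$ strictly below the diagonal. On $\calX=[n]$, put $f^\star\equiv1$ and $f_j(i)=(-1)^{A(i,j)}$, and let $\calF=\{f^\star,f_1,\dots,f_n\}$. Then $\Edim_{f^\star}(\calF)\ge n$. The function $f^\star$ cannot occur in a witnessing sequence, so it remains to show that $A$ has no star or threshold of size $2r$.

Suppose that $(i_1,j_1),\dots,(i_{2r},j_{2r})$ is a star. Reorder its pairs so that $i_1<\dots<i_{2r}$. For $c\le r<a$ we have $j_c\le i_c<i_a$, and therefore $B(i_a,j_c)=A(i_a,j_c)=0$. This is a constant $r\times r$ submatrix of $B$, a contradiction.

Suppose instead that the pairs form a threshold. The $r+1$ distinct rows $i_r,\dots,i_{2r}$ have ones in all the columns $j_1,\dots,j_r$, so each of them is at least $\max\{j_1,\dots,j_r\}$. Removing the smallest of these rows leaves an $r\times r$ submatrix of ones strictly below the diagonal. This again contradicts the choice of $B$. Hence $E(2r-1)\ge b(r)-1$.

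The second inequality is the usual first-moment bound. For $N=\lfloor2^{r/2}\rfloor$, the expected number of constant $r\times r$ submatrices of a uniformly random $N\times N$ matrix of zeros and ones is $\binom Nr^22^{1-r^2}\le2/(r!)^2<1$. Thus $b(r)>N$. \qed

\end{document}
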